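# Approximating the Value of Hydro Storage with Bounded Turnover: An Error Bound That Does Not Grow with the Number of Stages

Claude

*Autonomous unpublished manuscript*

Löhndorf, Wozabal and Minner (2013) show that approximate dual dynamic programming with tolerance $\varepsilon$ loses at most $\varepsilon(T-1)$ on the relaxed version of a $T$-stage hydro storage problem. We show that a modified backward pass avoids this accumulation of errors. We consider convex problems with $J$ reservoirs on a finite Markov lattice in which water can be held or spilled at no cost and no reservoir starts empty. Suppose that values lie in $[0,G]$ and that an optimal policy moves at most a fraction $\theta$ of each reservoir per stage. For $G/T^2\le\varepsilon\le G/4$ and $L=\ln(G/\varepsilon)$, the method interpolates between $O((G/\varepsilon)^{J/2}L)$ sample states per node, and its policy has expected loss $O(\sqrt{\varepsilon G}\,(\theta T+L)L)$. The constants depend only on $J$ and the initial filling. The turnover $\theta T$ remains bounded when a given planning period is divided into more stages. For bounded turnover and $T$ at least of order $N^{1/J}$, the error with $N$ states per node is therefore at most of order $GN^{-1/J}$, up to logarithmic factors. We prove that this exponent is optimal for bounds on the optimal value that are computed recursively from $N$ hyperplanes or $N$ interpolation points per node.

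*Key words:* OR in Energy, Stochastic Programming, Markov Decision Processes, Approximate Dynamic Programming, Error Bounds

## 1. Introduction

A large reservoir takes weeks or months to empty, while the prices that determine its operation change by the hour. A model that resolves both time scales has many stages, and in each of them only a small part of the stored water is moved. Refining the time grid does not make the plant any larger. It is natural to ask whether it must nevertheless increase the size of the approximations needed to value the stored water.

Stochastic dual dynamic programming (Pereira and Pinto 1991) represents the value of water by hyperplanes. Löhndorf et al. (2013) extend it to prices and inflows that follow a Markov lattice, and they discard hyperplanes that improve the approximation by at most $\varepsilon$. The resulting method is called approximate dual dynamic programming (ADDP). Their main result, Proposition 3, states that ADDP converges finitely on the linear relaxation of the storage problem and that its policy loses at most $\varepsilon(T-1)$. With $J$ reservoirs, approximating a strongly concave quadratic of range $G$ within $\varepsilon$ takes of order $(G/\varepsilon)^{J/2}$ hyperplanes, which is the classical rate of polyhedral approximation (Dudley 1974, Bronshteyn and Ivanov 1975). A total error of $\eta G$ thus calls for approximations of size $(T/\eta)^{J/2}$ when the visited states are spread out.

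Two lines of work bear on this dependence. The first studies the complexity of cutting-plane methods. For Lipschitz value functions, Lan (2022) and Zhang and Sun (2022) obtain iteration bounds of order $T(T/\eta)^J$ with deterministic selection of trial points. Leclère (2026) shows that with random sampling the expected number of iterations with error above $T\varepsilon$ is $O(T\varepsilon^{-(J+1)})$. In the undiscounted case, all of these bounds allot a fixed error to every stage. Zhang and Sun (2022) also give convex instances that require of order $(T/\eta)^{J/2-1}$ iterations, so some structure is needed to remove the growth in $T$.

The second line approximates slowly moving states by Markov chains on a grid (Kushner and Dupuis 2001). Errors then remain bounded as the time step shrinks. However, the classical estimate for nonsmooth value functions is the square root of the mesh width (Crandall and Lions 1984), which corresponds to $\eta^{-2J}$ grid points.

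In contrast to both, we obtain size $\eta^{-J}$, up to logarithmic factors, for convex storage problems with free holding and spilling, positive initial levels, and bounded turnover. The turnover is $\theta T$, where $\theta$ bounds the fraction of a reservoir that an optimal policy moves in one stage. With approximations of essentially the size that tolerance $\varepsilon$ requires, the bound $\varepsilon(T-1)$ is replaced by one of order $\sqrt{\varepsilon G}\,(1+\theta T)$, again up to logarithmic factors. The bound holds for every finite lattice. It needs no Lipschitz constant, which matters for pumped storage, where scarce water can be reused many times. We also show that the exponent $J$ cannot be lowered for the value bounds produced by polyhedral backward recursions, including those of ADDP.

The method keeps the lattice and the backward pass of ADDP and makes two changes. It interpolates between sample states, as in the inner approximation of Philpott et al. (2013), instead of taking tangents. It also selects these states by a curvature rule, so that no forward pass is needed. The sample states lie on local grids that are fine only in directions in which water values change quickly. Since curvature differs across the lattice, a trajectory must occasionally change grids. The main observation is that expected curvature is a matrix-valued martingale, so that such changes are rare regardless of the number of stages.

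Several ingredients are known. Comparing with randomly shifted trajectories is a form of the shaking argument of Krylov (2000). Meshes adapted to a Hessian are standard in interpolation (Chen et al. 2007). Counting updates of a matrix through its determinant resembles the rare-switching argument of Abbasi-Yadkori et al. (2011). To our knowledge, their combination and the resulting bounds are new.

Section 2 states the model. Section 3 describes the method and proves the error bound, Proposition 6. Section 4 proves the lower bound, and Section 5 discusses limitations and open questions.

## 2. Model Formulation

### 2.1. Assumptions

We scale the reservoir levels so that their feasible set is $\mathcal R=[0,1]^J$. Vector inequalities are componentwise, and $\mathbf 1$ is the vector of ones. The environmental states $S_0,\dots,S_T$ form a Markov chain on finite sets with a fixed root $S_0$. A pair $(t,S_t)$ is a *node* of the lattice.

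In stage $t$, the operator observes $S_t$ and chooses a plan. One of $K$ equally likely price scenarios is then drawn, independently of everything else. We summarize a plan by $(R,c,R^1,\dots,R^K)$, where $R$ is the initial reservoir state, $c$ is the expected profit of the stage, and $R^s$ is the final reservoir state in scenario $s$. Denote the set of feasible plans by $\Pi_t(S_t)$. Discount factors are absorbed in the profits and the terminal value. We assume the following.

- **(A1) Convexity.** $\Pi_t(S)\subset\mathcal R\times\mathbb R\times\mathcal R^K$ is closed and convex, and $c$ is bounded above on it.
- **(A2) Holding.** $(R,0,R,\dots,R)\in\Pi_t(S)$ for all $R\in\mathcal R$.
- **(A3) Spilling.** A plan remains feasible if its initial state $R$ is replaced by any $R'\in\mathcal R$ with $R'\ge R$.
- **(A4) Terminal value.** $\bar V_T(S,\cdot)$ is continuous, concave, nondecreasing and nonnegative.
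- **(A5) Initial filling.** $R_0\ge a\mathbf 1$ for some $a\in(0,1]$.

The relaxed problem of Löhndorf et al. (2013) satisfies (A1)–(A4). Its stages are linear programs on a convergent network with unlimited spill, so natural inflows and any initial surplus can be passed downstream and out of the system. Since the last hour may include any spill, its terminal value can be replaced by the best terminal value reachable by spilling. This function is concave, piecewise linear and nondecreasing, and spilling never increases it. Adding a constant makes it nonnegative. We refer to this version as the *hydro model*.

### 2.2. Markov Decision Process

For a function $W$ of the environmental state and the reservoir state, define

$$
(\mathcal T_tW)(S,R)=\sum_{S'}\mathbb P(S_t=S'\mid S_{t-1}=S)\ \sup\Big\{c+\frac1K\sum_{s=1}^KW(S',R^s):(R,c,R^1,\dots,R^K)\in\Pi_t(S')\Big\}.
$$

The post-decision value functions satisfy $\bar V_{t-1}=\mathcal T_t\bar V_t$, and the optimal value is $V^*=\bar V_0(S_0,R_0)$. The operator $\mathcal T_t$ preserves order. By (A1)–(A3), it maps nonnegative concave functions to nonnegative, concave and nondecreasing functions. We fix $G>0$ such that $\bar V_t\le G$ for all $t$.

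### 2.3. Turnover

**DEFINITION 1.** (Turnover) Let $\theta\in(0,1]$ be such that the reservoir states $R_t^*$ of some optimal policy satisfy $|R^*_t-R^*_{t-1}|_\infty\le\theta$ for all $t$ and all scenario paths. We call $\theta T$ the turnover.

The choice $\theta=1$ is always admissible. In the hydro model, a better choice follows from the data of the plant.

**PROPOSITION 1.** *Consider the hydro model with stages of $h$ hours and smallest reservoir range $d$. Let $F>0$ bound the sum over all reservoirs of the absolute hourly net changes caused by inflows, turbines and pumps. Then $\theta=\min\{1,2Fh/d\}$ is admissible. In particular, the turnover is bounded in terms of the length $hT$ of the planning period.*

*Proof.* Take an optimal policy, keep its bids and its turbine and pump decisions, and postpone its spills. In each hour, execute a part of the outstanding spill that has minimal total volume subject to the reservoir bounds. Such a part exists, because executing all outstanding spill restores the original levels.

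Decompose the executed spill into paths that lead from reservoirs with a net loss by spill to reservoirs with a net gain, or out of the system. By minimality, each path starts at a reservoir that finishes the hour full or ends at one that finishes the hour empty. The net loss of the former, and the net gain of the latter, is at most the absolute change caused by the other flows. The paths therefore carry at most $F$ in total, and no level changes by more than $2F$ in one hour. Profits are unchanged, and the terminal value does not decrease. □

## 3. Solution Methods

Throughout, $C$ denotes positive constants that depend only on $J$ and may change from line to line.

### 3.1. Approximate Value Function

A tolerance of $\varepsilon$ per stage does not by itself give a bound of smaller order than $\varepsilon T$, even if the turnover is bounded. Consider one full reservoir without inflow or terminal value, and a turbine that releases at most $\theta=2/T$ per stage, with $T$ even. Let the price be positive but close to zero in the first half of the horizon and equal to $G$ in the second half. For $\varepsilon=\theta G$, the constant functions $W_t=\varepsilon(T-t)$ satisfy $0\le W_{t-1}-\mathcal T_tW_t\le\varepsilon$ everywhere. The policy they induce empties the reservoir in the first half and loses almost $G=\varepsilon T/2$.

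We use approximations from below. Put $W_T=\bar V_T$. For each node $(t,S)$ with $t<T$, let $\mathcal M_t(S)\subset\mathcal R$ be a finite set of sample states that contains $0$. With $v(x)=(\mathcal T_{t+1}W_{t+1})(S,x)$, define

$$
W_t(S,R)=\max\Big\{\sum_{x\in\mathcal M_t(S)}\alpha_xv(x):\ \sum_x\alpha_xx\le R,\ \sum_x\alpha_x=1,\ \alpha\ge0\Big\}.\tag{1}
$$

The *induced policy* chooses in stage $t$ a plan that maximizes $c+K^{-1}\sum_sW_t(S_t,R^s)$. In the hydro model, this is a linear program.

**PROPOSITION 2.** *The functions $W_t(S,\cdot)$ are concave and nondecreasing, and $0\le W_t\le\bar V_t$. For $t<T$, we have $W_t\le\mathcal T_{t+1}W_{t+1}$, with equality at the sample states. The expected profit of the induced policy, including the terminal value, is at least $W_0(S_0,R_0)$.*

*Proof.* We use backward induction. The function (1) is the smallest concave nondecreasing function that is at least $v$ on $\mathcal M_t(S)$. The function $(\mathcal T_{t+1}W_{t+1})(S,\cdot)$ is nonnegative, concave and nondecreasing, and it equals $v$ on that set. This gives $0\le W_t\le\mathcal T_{t+1}W_{t+1}\le\bar V_t$ and the equality at the sample states. Under the induced policy, the accumulated profit plus $W_t(S_t,R_t)$ is therefore a submartingale. □

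### 3.2. Selection of Sample States

Fix $\varepsilon$ with $G/T^2\le\varepsilon\le G/4$, and set

$$
\delta=\sqrt{\varepsilon/G},\qquad L=\ln(G/\varepsilon)=2\ln(1/\delta),\qquad \rho=C_1\delta(\theta T+L).
$$

The constant $C_1\ge6\sqrt J$ depends only on $J$ and is fixed in the proof of Proposition 5. We have $\rho\ge\sqrt J\delta$, and $\rho\ge\theta$ because $\delta T\ge1$.

Divide the horizon at times $0=t_0<\dots<t_n=T$ into *blocks* of $\lfloor\rho/\theta\rfloor$ stages, the last of which may be shorter. The optimal levels move by at most $\rho$ within a block, and

$$
n\delta\le(1+2\theta T/\rho)\,\delta\le3.\tag{2}
$$

**Curvature.** Let $Q(x,r)$ be the closed cube with center $x$ and side length $2r$. An *anchor* is a point $q\in\rho\mathbb Z^J$ with $Q(q,7\rho)\subset\mathcal R$. Let $f:\mathcal R\to[0,G]$ be concave and nondecreasing. Its negative distributional Hessian $\mu_f$ is a measure on the interior of $\mathcal R$ with positive semidefinite values. For an anchor $q$, define

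$$
\Lambda(f,q)=G+\frac{f(q+7\rho\mathbf 1)-f(q-7\rho\mathbf 1)}{\rho},\qquad
A(f,q)=\frac{\mu_f(Q(q,4\rho))}{\rho^J},\qquad
D(f,q)=I+\frac{A(f,q)}{\Lambda(f,q)}.
$$

Thus $\Lambda$ measures the local slope, $A$ the local curvature, and $D$ the curvature relative to the slope. Both $\Lambda$ and $A$ are affine in $f$.

**Grids.** Positive definite matrices $B$ and $B'$ are *within a factor $k$* if $B/k\preceq B'\preceq kB$. Fix a maximal family $\mathcal B$ of symmetric matrices $B\succeq I$ in which no two members are within a factor 2. By maximality, every $D\succeq I$ is within a factor 2 of some member. At most $C$ members are within a factor 8 of a given $D$, because the map $B\mapsto D^{-1/2}BD^{-1/2}$ sends them to an equally separated subset of the compact set $\{I/8\preceq B\preceq8I\}$.

For $B\in\mathcal B$, fix orthonormal eigenvectors $u_1,\dots,u_J$ with eigenvalues $b_1,\dots,b_J\ge1$, and let

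$$
\Gamma(B)=\Big\{\sum_{k=1}^J n_k\frac{\delta}{b_k}u_k:\ n_1,\dots,n_J\in\mathbb Z\Big\}.
$$

The algorithm is shown in Figure 1. All nodes of a block use the same random offsets. A trajectory can therefore stay on one grid while it moves through the lattice.

---

Input: $\varepsilon$, $G$, $\theta$. Set $W_T=\bar V_T$.

Do for $b=n-1,\dots,0$:

1. For each $B\in\mathcal B$, draw an independent offset $o_B$, uniformly from a cell of $\Gamma(B)$.
2. Do for $t=t_{b+1}-1,\dots,t_b$ and all states $S$ of stage $t$:
   - (2.1) Let $f_{t,S}=\mathbb E[\,W_{t_{b+1}}(S_{t_{b+1}},\cdot)\mid S_t=S\,]$, where the expectation is over the lattice.
   - (2.2) Let $\mathcal M_t(S)$ consist of $0$ and the points of $(o_B+\Gamma(B))\cap Q(q,4\rho)$, for all anchors $q$ and all $B\in\mathcal B$ within a factor 8 of $D(f_{t,S},q)$.
   - (2.3) Evaluate $\mathcal T_{t+1}W_{t+1}$ at these states and define $W_t(S,\cdot)$ by (1).

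Return the functions $W_t$ and the induced policy $\pi^\varepsilon$.

**Figure 1** Backward pass with sample states selected by curvature

---

**PROPOSITION 3.** *For every concave nondecreasing $f:\mathcal R\to[0,G]$,*

$$
A(f,q)\preceq CG\rho^{-2}I\ \text{ for all anchors }q,\qquad\text{and}\qquad\sum_q\rho^J\det D(f,q)\le CL.
$$

*Consequently, only finitely many members of $\mathcal B$ are used, and $|\mathcal M_t(S)|\le C\delta^{-J}L$ at every node.*

*Proof.* If there are no anchors, there is nothing to prove. Otherwise, fix a smooth function $0\le\varphi\le1$ that equals one on $Q(0,9/2)$ and vanishes outside $Q(0,5)$. On $[6\rho,1-6\rho]^J$, define the smooth concave function

$$
\tilde f(x)=\rho^{-J}\int f(w)\,\varphi\big((x-w)/\rho\big)\,dw.
$$

For $x\in Q(q,\rho/2)$, we have

$$
A(f,q)\preceq-\nabla^2\tilde f(x)\preceq CG\rho^{-2}I,\qquad|\nabla\tilde f(x)|\le C\Lambda(f,q).
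$$

The first inequality holds because $\varphi((x-w)/\rho)=1$ for $w\in Q(q,4\rho)$. The second follows by differentiating $\varphi$. The third holds because, for almost all $w\in Q(q,6\rho)$,

$$
0\le\partial_jf(w)\le\frac{f(w)-f(w-\rho e_j)}{\rho}\le\Lambda(f,q).
$$

Fix $\lambda>0$ and consider the anchors with $\lambda\le\Lambda(f,q)<2\lambda$. The map $x\mapsto x-\nabla\tilde f(x)/\lambda$ is strongly monotone and hence injective. On $Q(q,\rho/2)$, its Jacobian determinant is at least $\det D(f,q)$, and its values have norm at most $C$. These cubes have disjoint interiors. By a change of variables, the sum of $\rho^J\det D(f,q)$ over the anchors considered is at most $C$. Since $G\le\Lambda\le G(1+1/\delta)$, at most $CL$ values $\lambda=2^kG$ cover all anchors.

Finally, a cell of $\Gamma(B)$ has volume $\delta^J/\det B$ and diameter at most $\sqrt J\delta\le\rho$. Each grid in Step 2.2 therefore contributes at most $(10\rho/\delta)^J\,8^J\det D(f_{t,S},q)$ points, and there are at most $C$ grids per anchor. □

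### 3.3. Error Bound

We first bound the number of grid changes. Let $(Y_t)_{t'\le t\le t''}$ be a sequence of positive definite matrices, and put $\tau_0=t'$. Let $\tau_{k+1}$ be the first time after $\tau_k$ at which $Y_t$ is not within a factor 2 of $Y_{\tau_k}$, or $t''$ if there is no such time. The times $\tau_k<t''$ are called *renewal times*. Denote by $\nu$ the number of renewal times after $t'$.

**PROPOSITION 4.** *Let $(Y_t)$ be a martingale of symmetric $p\times p$ matrices with $GI\preceq Y_t\preceq\Theta GI$. Then $\mathbb E\gamma^\nu\le\sqrt\Theta$ for $\gamma=(9/8)^{1/(2p)}$.*

*Proof.* Let $X_k=Y_{\tau_k}^{-1/2}Y_{\tau_{k+1}}Y_{\tau_k}^{-1/2}$. Consider the $2p$ numbers consisting of the eigenvalues of $X_k$ and $p$ ones. If $\tau_{k+1}<t''$, some eigenvalue $x$ lies outside $[1/2,2]$. Replacing the pair $x,1$ by two copies of its mean preserves the sum and multiplies the product by $(1+x)^2/(4x)\ge9/8$. The inequality of arithmetic and geometric means thus gives

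$$
\gamma^{\mathbb 1\{\tau_{k+1}<t''\}}(\det X_k)^{1/(2p)}\le\frac12+\frac{\operatorname{tr}X_k}{2p}.
$$

By optional stopping, the right-hand side has conditional expectation one at time $\tau_k$. Taking the product over $k$ yields

$$
\mathbb E\big[\gamma^\nu(\det Y_{t''}/\det Y_{t'})^{1/(2p)}\big]\le1.
$$

The ratio of the determinants is at least $\Theta^{-p}$. □

Next, we compare the approximation with shifted copies of the optimal policy of Definition 1. Set

$$
m=10+\lceil\log_2(1/\delta)\rceil,\qquad\kappa=(m+9)\rho/a,
$$

and assume for now that $\kappa\le1$. Let $c_t^*$ be the expected profit of the plan that the optimal policy chooses in stage $t$, and write

$$
z_t=(1-\kappa)R_t^*,\qquad H_t=(1-\kappa)\sum_{k\le t}c_k^*.
$$

Let $\mathcal F_t$ be the history of environmental states and price scenarios through stage $t$. From now on, we omit the argument $S_t$ of value functions.

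For $u\in[0,\kappa]^J$, combine the optimal plan, with weight $1-\kappa$, and the plan that holds the level $u/\kappa$, with weight $\kappa$. By (A1) and (A2), this plan is feasible and leads from $z_t+u$ to $z_{t+1}+u$. Hence, for every fixed function $W$,

$$
(\mathcal T_{t+1}W)(z_t+u)\ge\mathbb E\big[H_{t+1}-H_t+W(z_{t+1}+u)\mid\mathcal F_t\big].\tag{3}
$$

Applying (3) to the true value functions and using $W_k\le\bar V_k$, we obtain for $t\le k$ and all values of the offsets

$$
\mathbb E\big[H_k-H_t+W_k(z_k+u)\mid\mathcal F_t\big]\le\bar V_t(z_t+u)\le G.\tag{4}
$$

If $0\le u\le\kappa a\mathbf 1$, then $z_0+u\le R_0$ by (A5), so that

$$
\mathbb E\big[H_k+W_k(z_k+u)\big]\le V^*.\tag{5}
$$

Let $y$ be uniform on $Q(0,\rho/2)$ and independent of everything else. For $1\le i\le m$, define

$$
g_b(i)=V^*-\mathbb E\big[H_{t_b}+W_{t_b}(z_{t_b}+i\rho\mathbf 1+y)\big],
$$

where the expectation includes the offsets. We have

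$$
0\le g_b(i)\le G,\qquad g_n(i)\le\kappa G.\tag{6}
$$

The first inequality is (5). The second follows from $W_t\ge0$ and $V^*-\mathbb EH_t=\kappa V^*+(1-\kappa)\mathbb E\bar V_t(R_t^*)$. The third follows from $\bar V_T(z_T+u)\ge(1-\kappa)\bar V_T(R_T^*)$, which holds by (A4).

**PROPOSITION 5.** *If $C_1$ is sufficiently large in terms of $J$ and $\kappa\le1$, then for $0\le b<n$ and $10\le i\le m$,*

$$
g_b(i)\le g_{b+1}(i)+C\delta\big(g_{b+1}(i-9)+\rho G\big).
$$

*Proof.* Write $t'=t_b$, $t''=t_{b+1}$ and $x_t=z_t+i\rho\mathbf 1+y$. In Steps 1–4, we condition on the offsets of all later blocks, so that the function $W_{t''}$ is fixed.

*Step 1: Choice of grids.* Let $q$ be a point of $\rho\mathbb Z^J$ nearest to $z_{t'}+i\rho\mathbf 1$. It is an anchor, because $i\ge10$ and $(i+9)\rho\le\kappa$. It is determined by $\mathcal F_{t'}$, and $x_t\in Q(q,2\rho)$ for $t'\le t\le t''$.

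Let $\Lambda_t$, $A_t$ and $D_t$ be the quantities of Section 3.2 for the anchor $q$ and the function $\mathbb E[W_{t''}(S_{t''},\cdot)\mid S_t]$. By the Markov property, $\Lambda_t$ and $A_t$ are martingales with respect to $(\mathcal F_t)$. So is the block diagonal matrix

$$
Y_t=\operatorname{diag}(\Lambda_t,\ \Lambda_tI+A_t).
$$

By Proposition 3, $GI\preceq Y_t\preceq CG\delta^{-2}I$. Proposition 4 gives $\mathbb P(\nu>k)\le C\gamma^{-k}/\delta$. Hence there is an integer $\nu_0\le CL$, with $C$ independent of $C_1$, such that

$$
\mathbb P(\nu>\nu_0)\le\mathbb E(\nu-\nu_0)^+\le\delta^2.\tag{7}
$$

We fix $C_1$ so large that $\rho\ge(1+\nu_0)\delta$.

At each renewal time $\tau$, choose $B_\tau\in\mathcal B$ within a factor 2 of $D_\tau$ by a fixed rule, and keep $B_t=B_\tau$ until the next renewal. In the meantime, $D_t$ stays within a factor 4 of $D_\tau$. Thus $B_t$ is within a factor 8 of $D_t$ for $t'\le t<t''$. All points of $(o_{B_t}+\Gamma(B_t))\cap Q(q,4\rho)$ therefore belong to $\mathcal M_t(S_t)$.

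*Step 2: Rounding.* Put $\xi_{t'-1}=0$, and proceed for $t=t',\dots,t''-1$ as follows. If $|\xi_{t-1}|_\infty>\rho$, put $\xi_t=\xi_{t-1}$. Otherwise, round $x_t+\xi_{t-1}$ to the grid $o_{B_t}+\Gamma(B_t)$ and call the result $x_t+\xi_t$. Each coordinate in the eigenbasis of $B_t$ is rounded independently and without bias to one of the two adjacent grid values. Let $\xi=\xi_{t''-1}$.

Given $\mathcal F_T$, $y$ and the offsets, $(\xi_t)$ is a martingale with increments of norm at most $\sqrt J\delta\le\rho$. Hence $|\xi_t|_\infty\le2\rho$, and every rounded point is a sample state.

Unbiased rounding with spacing $h$ has variance at most $h$ times the distance to the nearest grid value. In direction $u_k$, the spacing is $\delta/b_k$, and the distance is at most $\delta$. If $t$ is not a renewal time, the distance is also at most $\sqrt J\theta$, because $x_{t-1}+\xi_{t-1}$ lies on the same grid. The conditional covariance of $\xi_t-\xi_{t-1}$ is therefore at most $w_tB_t^{-1}$, where $w_t=\delta^2$ at renewal times and $w_t=\sqrt J\theta\delta$ otherwise. Moreover,

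$$
\sum_tw_t\le\sqrt J\delta\rho+(1+\nu)\delta^2\le(\sqrt J+1)\delta\rho+\delta^2(\nu-\nu_0)^+.\tag{8}
$$

Let $\mathcal E$ be the event $|\xi|_\infty>\rho$. We use the following inequality of Freedman (1975). A martingale that starts at zero, has increments bounded by $\beta$ in absolute value, and has total conditional variance at most $v$ reaches absolute value $r$ with probability at most $2\exp(-r^2/(2v+2\beta r))$. Apply it to each coordinate of $\xi_t$ on the paths with $\nu\le\nu_0$. Using $B_t^{-1}\preceq I$, (7), (8) and $\rho\ge6\sqrt J\delta L$, we get

$$
\mathbb P(\mathcal E)\le\delta^2+2J\exp\Big(-\frac{\rho}{6\sqrt J\delta}\Big)\le(2J+1)\delta^2.\tag{9}
$$

*Step 3: Following the rounded trajectory.* Let $\sigma$ be the first time with $|\xi_\sigma|_\infty>\rho$, or $t''$ if there is none. Condition on $y$ and all offsets. By concavity, $W_t(x_t+\xi_{t-1})$ is at least the mean of $W_t(x_t+\xi_t)$ over the rounding at time $t$. For $t<\sigma$, the latter value equals $(\mathcal T_{t+1}W_{t+1})(x_t+\xi_t)$ by Proposition 2, and (3) applies with $u=i\rho\mathbf 1+y+\xi_t\in[0,\kappa]^J$. Iterating, and using $W_\sigma\ge0$ on $\mathcal E$, gives

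$$
\mathbb E\big[H_{t'}+W_{t'}(x_{t'})\big]\ge\mathbb E\big[H_\sigma+\mathbb 1_{\mathcal E^c}W_{t''}(x_{t''}+\xi)\big].
$$

On $\mathcal E$, we have $\xi=\xi_\sigma$. Applying (4) at time $\sigma$ therefore yields

$$
\mathbb E\big[H_{t'}+W_{t'}(x_{t'})\big]\ge\mathbb E\big[H_{t''}+W_{t''}(x_{t''}+\xi)\big]-G\,\mathbb P(\mathcal E).\tag{10}
$$

*Step 4: Cost of the rounding.* Condition on $\mathcal F_T$, and write $f=W_{t''}(S_{t''},\cdot)$ and $x=x_{t''}$. The vector $\xi$ depends on $y$ and the offsets of the present block only through the residues of $y-o_B$ modulo $\Gamma(B)$. For every value of $y$, these residues are independent and uniform. Thus $\xi$ is independent of $y$, and it has mean zero. If $f$ is smooth, then

$$
f(x)+\nabla f(x)^\top\xi-f(x+\xi)=\int_0^1(1-s)\,\xi^\top\big(-\nabla^2f(x+s\xi)\big)\xi\,ds.
$$

The gradient term has mean zero. For fixed $\xi$ and $s$, the point $x+s\xi$ is uniform on a cube of volume $\rho^J$ inside $Q(q,4\rho)$. It follows that

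$$
\mathbb E[f(x)-f(x+\xi)]\le\tfrac12\mathbb E\big[\xi^\top A_{t''}\xi\big].\tag{11}
$$

The inequality extends to general concave $f$ by mollification, because $Q(q,4\rho)$ is a compact subset of the interior of $\mathcal R$.

Now remove the conditioning on $\mathcal F_T$. The quantities $w_t$ and $B_t$ are $\mathcal F_t$-measurable, and $A_t\preceq\Lambda_tD_t\preceq8\Lambda_tB_t$. Orthogonality of the increments of $\xi_t$ and the martingale properties of $A_t$ and $\Lambda_t$ give

$$
\mathbb E\big[\xi^\top A_{t''}\xi\big]\le\sum_t\mathbb E\big[w_t\operatorname{tr}(A_tB_t^{-1})\big]\le8J\,\mathbb E\Big[\Lambda_{t''}\sum_tw_t\Big]\le C\delta\rho\,\mathbb E\Lambda_{t''}.\tag{12}
$$

The last inequality uses (7), (8) and $G\le\Lambda_{t''}\le G(1+1/\delta)$.

*Step 5: Expected slope.* Combining (9)–(12) and averaging over the later offsets, we obtain

$$
g_b(i)\le g_{b+1}(i)+C\delta\rho\,\mathbb E\Lambda_{t''}.
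$$

Since $|q-z_{t''}-i\rho\mathbf 1|_\infty\le3\rho/2$,

$$
q+7\rho\mathbf 1\le z_{t''}+(i+9)\rho\mathbf 1,\qquad q-7\rho\mathbf 1\ge z_{t''}+(i-9)\rho\mathbf 1+y.
$$

Monotonicity of $W_{t''}$ and (5) now give $\mathbb E\Lambda_{t''}\le G+g_{b+1}(i-9)/\rho$. □

We can now prove the main result. Denote the expected profit of a policy $\pi$, including the terminal value, by $V(\pi)$.

**PROPOSITION 6.** *Assume (A1)–(A5), let $\bar V_t\le G$ for all $t$, and let $\theta$ be as in Definition 1. Let $G/T^2\le\varepsilon\le G/4$ and $L=\ln(G/\varepsilon)$. The algorithm in Figure 1 stores at most $C(G/\varepsilon)^{J/2}L$ sample states per node. Its policy is feasible and satisfies $W_0(S_0,R_0)\le V(\pi^\varepsilon)\le V^*$. With expectations taken over the offsets,*

$$
V^*-\mathbb EV(\pi^\varepsilon)\ \le\ V^*-\mathbb EW_0(S_0,R_0)\ \le\ \frac Ca\sqrt{\varepsilon G}\,(\theta T+L)\,L.\tag{13}
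$$

*The constant $C$ depends only on $J$.*

*Proof.* By Propositions 2 and 3, only the last inequality remains. Since $\kappa\le Ca^{-1}\delta(\theta T+L)L$, it suffices to bound $V^*-\mathbb EW_0(S_0,R_0)$ by $C\kappa G$. This is immediate if $\kappa>1$, so let $\kappa\le1$.

Define $\bar g_b=\sum_{i=10}^m2^{i-m}g_b(i)$. By (6) and the choice of $m$,

$$
\sum_{i=10}^m2^{i-m}g_{b+1}(i-9)\le2^9\big(\bar g_{b+1}+2^{10-m}G\big)\le2^9\big(\bar g_{b+1}+\rho G\big).
$$

Proposition 5 therefore implies

$$
\bar g_b+\rho G\le(1+C\delta)(\bar g_{b+1}+\rho G).
$$

We have $\bar g_n\le2\kappa G$ by (6), $n\delta\le3$ by (2), and $\rho\le\kappa$. Hence $\bar g_0\le C\kappa G$. Finally, $z_0+m\rho\mathbf 1+y\le R_0$, so that $V^*-\mathbb EW_0(S_0,R_0)\le g_0(m)\le\bar g_0$. □

For fixed $\varepsilon$, $G$, $a$ and turnover, the bound (13) is constant in $T$, whereas $\varepsilon(T-1)$ grows linearly. In the excluded range $\varepsilon<G/T^2$, the bound $\varepsilon(T-1)$ is already below $\sqrt{\varepsilon G}$.

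Since $W_0(S_0,R_0)$ is observed, we can also keep the run with the largest such value among $k$ independent runs. By Markov's inequality, its loss is at most twice the bound in (13) with probability at least $1-2^{-k}$.

## 4. Lower Bound

We now show that the square root in (13) is the correct order for approximations of this size.

**DEFINITION 2.** (Polyhedral Recursion) A polyhedral recursion of size $N$ is a family of functions $W_0,\dots,W_T$ with $W_T=\bar V_T$ that has one of the following two forms.

- *Outer form:* $W_{t-1}\ge\mathcal T_tW_t$ for all $t$. For $0<t<T$, each $W_t(S,\cdot)$ is a minimum of at most $N$ affine functions.
- *Inner form:* $W_{t-1}\le\mathcal T_tW_t$ for all $t$. For $0<t<T$, each $W_t(S,\cdot)$ has the form (1), with at most $N$ sample states and arbitrary values $v(x)$.

The supporting hyperplanes of ADDP give a recursion of the outer form, however the sample states are chosen. Figure 1 gives one of the inner form.

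**PROPOSITION 7.** *There is a constant $C$, depending only on $J$, with the following property. For all $N\ge2$ and $T\ge CN^{1/J}$, there is an instance satisfying (A1)–(A5), with $a=1/8$ and $\theta T\le2$, on which every polyhedral recursion of size $N$ satisfies*

$$
|W_0(S_0,R_0)-V^*|\ge\frac{G\,N^{-1/J}}{C\ln N}.
$$

*Proof.* We work on $[0,8]^J$; dividing the levels by 8 restores the scaling of Section 2. Fix an integer $\lambda\ge1$ with $(\lambda-1)^2>16(J+3)$. Put $n=(2\lambda+1)\lceil(2N)^{1/J}\rceil$ and $s=1/n$, and let $T\ge4n$. Grid points are points of $s\mathbb Z^J$.

*The instance.* There are $J$ unconnected reservoirs without turbines or pumps, and $R_0=\mathbf 1$. The terminal value is $f(R)=\sum_j\phi(R_j)$, where $\phi$ is the piecewise linear interpolant of $8x-x^2/2$ on $s\mathbb Z$. We may take $G=32J$.

Time is divided into phases $0,\dots,n$ with independent inflows. Each of the phases $1,\dots,n$ has $\lfloor T/(2n)\rfloor$ stages and a total inflow that is uniform on $\{0,s\}^J$. Phase 0 has the remaining stages and a total inflow that is uniform on $\{0,s,\dots,4\}^J$. The inflow of a phase is drawn at its beginning and spread evenly over all its stages but the last. The last stage of each phase has a single node and no inflow.

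It is optimal never to spill. No level then changes by more than $16/T$ per stage, so that $\theta T\le2$ after scaling. Let $X_k$ be the resulting level after phase $k$. Every grid point of $[2,5]^J$ has probability $(4n+1)^{-J}$ under the law of $X_k$.

*Accumulation of residuals.* Let $U_k$ be the approximation at the end of phase $k$, so that $U_n=f$. Write $(Ph)(x)$ for the mean of $h(x+w)$ over $w\in\{0,s\}^J$. On $[0,7]^J$, we have $U_k\ge PU_{k+1}$ for the outer form. For the inner form, we have $U_k\le PU_{k+1}$, because $U_{k+1}$ is nondecreasing. Put $r_k=|U_k-PU_{k+1}|$. On $[0,6]^J$,

$$
E_k:=|U_k-P^{n-k}f|=\sum_{i=0}^{n-k-1}P^ir_{k+i}.
$$

Let $\|r_k\|$ be the sum of $r_k$ over the grid points of $[2,5]^J$. The same comparison applied to phase 0 gives

$$
|W_0(S_0,R_0)-V^*|\ge\mathbb EE_0(X_0)=\sum_{k<n}\mathbb Er_k(X_k)\ge(4n+1)^{-J}\sum_{k<n}\|r_k\|.\tag{14}
$$

Let $\Delta_j$ be the forward difference with step $s$ in coordinate $j$. The largest probability of the binomial distribution with parameters $i$ and $1/2$ is at most $(i+1)^{-1/2}$. By unimodality, the first difference of this distribution has $\ell_1$ norm at most $2(i+1)^{-1/2}$. Splitting $P^i$ into two nearly equal powers shows that the kernel of $\Delta_j\Delta_lP^i$ has $\ell_1$ norm at most $8/(i+1)$. Summing over the grid points $x$ of $[2,3]^J$, we obtain

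$$
\sum_{k<n}\sum_x\sum_{j,l}|\Delta_j\Delta_lE_k(x)|\le C\ln n\sum_{k<n}\|r_k\|.\tag{15}
$$

*Effect of the size limit.* The cube $[2,3]^J$ contains $2N$ disjoint cubes $Q(x_0,\lambda s)$ centered at grid points. Fix $k<n$. Call such a cube *flat* if $|\Delta_j\Delta_lE_k|\le c_0s^2$ at all its grid points, for all $j$ and $l$. By summing differences, we can choose $c_0>0$, depending only on $J$, so that $E_k$ is within $s^2$ of an affine function at the grid points of any flat cube.

At grid points, $P^{n-k}f$ equals $-|x|^2/2$ plus an affine function, and $U_k-P^{n-k}f$ has constant sign. At the grid points of a flat cube, $U_k$ is therefore within $s^2$ of a function $\psi(x)=\ell(x)-|x-x_0|^2/2$ with $\ell$ affine.

Concavity extends this estimate to other points. Unbiased rounding to the grid gives $U_k\ge\psi-(1+J/8)s^2$ on the whole cube. For $x\in Q(x_0,(\lambda-1)s)$ with nearest grid point $z$, we also have $U_k(x)\le2U_k(z)-U_k(2z-x)$. Together, these inequalities yield

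$$
|U_k-\psi|\le(J+3)s^2\quad\text{on the ball }|x-x_0|\le(\lambda-1)s.\tag{16}
$$

Consider the outer form. Along any radius of this ball, $\psi$ at the midpoint exceeds the mean of its endpoint values by $(\lambda-1)^2s^2/8>2(J+3)s^2$. By (16), $U_k$ is not affine on any radius. A hyperplane that is active at $x_0$ thus cannot be active at the center of another cube, since $U_k$ would then be affine between the two centers.

Consider the inner form. By (16), $U_k-\ell$ is smaller on the boundary of the ball than at $x_0$. Its maximizers therefore lie inside the ball. They correspond to a bounded face of the hypograph of (1), regarded as a function on $\mathbb R_+^J$. This face contains a vertex, so the ball contains a sample state.

In both cases, at most $N$ cubes are flat, and at least $N$ are not. The left-hand side of (15) is thus at least $nNc_0s^2$. Since $n^J\le CN$, inequality (14) gives $|W_0(S_0,R_0)-V^*|\ge1/(Cn\ln n)$, which proves the claim. □

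Consider instances with $a\ge1/8$ and $\theta T\le2$, and let $T\ge CN^{1/J}$. By Propositions 6 and 7, the smallest worst-case error of a polyhedral recursion of size $N$ lies between constant multiples of

$$
\frac{G\,N^{-1/J}}{\ln N}\qquad\text{and}\qquad G\,N^{-1/J}(\ln N)^{2+1/J}.
$$

## 5. Conclusion

For convex storage problems with free holding and spilling and positive initial levels, the approximation error is governed by the turnover of the reservoirs. With essentially the approximation size that corresponds to tolerance $\varepsilon$, one backward pass replaces the bound $\varepsilon(T-1)$ of Löhndorf et al. (2013) by an expected loss of order $\sqrt{\varepsilon G}\,(1+\theta T)$, up to logarithmic factors. For bounded turnover, the resulting exponent is optimal among polyhedral recursions.

The guarantee is for the modified backward pass, and we do not claim it for ADDP with its original acceptance test. Like the earlier bound, it concerns the relaxed problem. Sample states depend on the node, so each may require one stage problem per successor node. The constants are large and grow quickly with $J$, and we have not tested the method numerically. The lower bound concerns the computed bound on the optimal value and does not restrict the quality of policies.

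It remains open whether the same rate can be attained with supporting hyperplanes and sampled forward passes, and whether the logarithmic factors can be removed.

## References

Abbasi-Yadkori, Y., D. Pál, C. Szepesvári. 2011. Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* **24**.

Bronshteyn, E. M., L. D. Ivanov. 1975. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal* **16** 852–853.

Chen, L., P. Sun, J. Xu. 2007. Optimal anisotropic meshes for minimizing interpolation errors in $L^p$-norm. *Mathematics of Computation* **76** 179–204.

Crandall, M. G., P.-L. Lions. 1984. Two approximations of solutions of Hamilton–Jacobi equations. *Mathematics of Computation* **43** 1–19.

Dudley, R. M. 1974. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* **10** 227–236.

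Freedman, D. A. 1975. On tail probabilities for martingales. *Annals of Probability* **3** 100–118.

Krylov, N. V. 2000. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probability Theory and Related Fields* **117** 1–16.

Kushner, H. J., P. Dupuis. 2001. *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd ed. Springer.

Lan, G. 2022. Complexity of stochastic dual dynamic programming. *Mathematical Programming* **191** 717–754.

Leclère, V. 2026. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

Löhndorf, N., D. Wozabal, S. Minner. 2013. Optimizing trading decisions for hydro storage systems using approximate dual dynamic programming. *Operations Research* **61**(4) 810–823.

Pereira, M. V. F., L. M. V. G. Pinto. 1991. Multi-stage stochastic optimization applied to energy planning. *Mathematical Programming* **52** 359–375.

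Philpott, A., V. de Matos, E. Finardi. 2013. On solving multistage stochastic programs with coherent risk measures. *Operations Research* **61**(4) 957–970.

Zhang, S., X. A. Sun. 2022. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Mathematical Programming* **196** 935–985.
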